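# Sharp Error Exponents for the Deterministic Channel of a Low Rank Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary process of dimension $n=m+p$ and rank $m$ contains a noise-free channel $y_2=H(z)y_1$, which Cao, Picci and Lindquist identify by least squares when its degrees are known. We determine how accurately it can be identified from $N$ consecutive samples when the degrees are unrestricted. The process $y_1$ is Gaussian, with spectrum bounded above and below. Let $H$ have a fixed, possibly unstable, polynomial denominator and a numerator drawn from a Gaussian prior with coefficients decaying like $\rho^k$. Then, almost surely, no estimator has error below $\rho^{\beta N+o(N)}$, where $\beta=n/(m(n+1))$, and two successive least squares fits attain this bound. Estimators that are linear in $y_2$ cannot exceed the smaller exponent $1/(m+1)$. The latter is also the minimax exponent for stable channels with the same decay, and it is halved when an anticausal part with that decay is allowed. For $m=p=1$ the three exponents are $2/3$, $1/2$ and $1/4$.

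## 1. Introduction

Time series with a rank deficient spectrum occur in dynamic networks and in factor analysis, and their components satisfy exact dynamic relations [2], [3]. Consider a stationary process $y$ of dimension $n=m+p$ and rank $m$, with $m,p\ge1$, whose first $m$ components form a process $y_1$ of full rank. The other $p$ components are then

$$y_2(t)=H(z)y_1(t),\qquad H=\Phi_{21}\Phi_{11}^{-1}, \tag{1}$$

where $\Phi$ is the spectral density of $y$. The function $H$ need not be stable.

Cao, Picci and Lindquist [1] use (1) to divide identification into a statistical step, for $y_1$, and a deterministic step, for $H$. In the second step they fit a relation $A(z^{-1})y_2=B(z^{-1})y_1$ by least squares [1, Sect. 3.1]. They assume that the true degrees are known, and in their first two examples $H$ is recovered to machine precision, also when it is unstable.

We ask how much of this accuracy survives when the degrees are large or infinite. There is no noise in (1), but a stationary record does not start from rest. The samples of $y_1$ outside the record affect $y_2$ through the very function that is to be identified. We show that this imposes an exponential limit on the accuracy, and we compute the exponent.

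We assume that $y_1$ is Gaussian with spectrum bounded above and below. In each of the following settings the best error from $N$ samples is $\rho^{\kappa N+o(N)}$.

| Channel | Estimators | Exponent $\kappa$ |
|---|---|---|
| almost every channel of the Gaussian prior in Definition 2 | all | $\dfrac{n}{m(n+1)}$ |
| the same, with denominator $D=I$ | linear in $y_2$ | $\dfrac1{m+1}$ |
| worst stable channel with coefficients bounded by $\rho^k$ | all | $\dfrac1{m+1}$ |
| worst channel with Laurent coefficients bounded by $\rho^{\lvert k\rvert}$ | all | $\dfrac1{2(m+1)}$ |

The first line is the main result. Its exponent is attained by the fit of [1] with degrees close to $N/(n+1)$, followed by a second fit that removes spurious poles.

Earlier work treats other regimes. For finite-dimensional models, Weerts, Van den Hof and Dankers [4] show that rank-reduced noise can make estimates variance-free, and Camlibel, van Waarde and Rapisarda [5] find the shortest noise-free record that permits exact identification. For infinite order, the rates in [7], [8] are governed by additive noise. Zames, Lin and Wang [6] relate noise-free identification with a known input to $n$-widths, which are of order $\rho^N$ for the scalar stable class above. Risuleo, Bottegal and Hjalmarsson [9] show by simulation that estimating the missing inputs improves kernel-based identification from short records. We know of no previous determination of the limit that those missing inputs impose.

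Section 2 introduces the models. Section 3 proves the main lower bound and Section 4 shows that it is attained. Linear estimators are treated in Section 5 and the worst case in Section 6. Sections 7 and 8 contain examples and conclusions.

*Notation:* We write $w=z^{-1}$ for the delay. Transfer functions have real coefficients and act on stationary processes through their Laurent expansions on the unit circle. The symbol $|\cdot|$ denotes the Euclidean or spectral norm. The norms $\|\cdot\|_2$ (Frobenius) and $\|\cdot\|_\infty$, and integrals without a stated variable, refer to normalized measure on the circle. An *estimator* $\hat H_N$ is a measurable function of $y(1),\dots,y(N)$ with values in $L^2$. Constants do not depend on $N$, and all estimates are for sufficiently large $N$.

## 2. Models of the deterministic channel

**Definition 1.** A zero-mean stationary Gaussian process is *well conditioned* if its spectral density lies between $cI$ and $c^{-1}I$ almost everywhere, for some $c>0$.

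A linear combination of samples of such a process has variance at least $c$ times the sum of the squared coefficients. Hence every finite vector $v$ of distinct scalar samples satisfies

$$\operatorname{Cov}(v\mid\text{any set of other samples})\ge cI. \tag{2}$$

**Definition 2 (Random channel).** Let $0<\rho<1$ and

$$y_1=D(w)u,\qquad y_2=G(w)u,\qquad G(w)=\sum_{k\ge0}G_kw^k,\quad G_k=\rho^k\,\Xi_k, \tag{3}$$

where

- $u$ is an $m$-dimensional well conditioned process;
- $D$ is a fixed $m\times m$ matrix polynomial of degree $\ell$, nonsingular on the unit circle, with $D(0)=I$;
- the $pm$ entries of $\Xi_k$ are well conditioned processes in the index $k$, independent of each other and of $u$.

The channel is $H=GD^{-1}$.

Given $G$, the process $y$ is purely nondeterministic of rank $m$. If $D$ is not minimum phase, then $H$ is almost surely unstable. Taking $\Xi$ autoregressive of order one gives the DC and TC (first-order stable spline) priors of kernel-based identification [10].

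"Almost surely" refers to the joint law of $\Xi$ and $u$, and thus means for almost every channel and almost every sample path. Gaussian tail bounds give, almost surely and with a random constant $C$,

$$|\Xi_k|\le C(1+k),\qquad |u(t)|\le C(1+|t|). \tag{4}$$

We need one auxiliary fact about block Toeplitz matrices. Even tall Gaussian Toeplitz matrices are not uniformly well conditioned [13], but a subexponential bound is enough here. It is proved in Appendix B.

**Lemma 3.** *Fix $r,s$. Let $X(t)$ be an $r\times s$ matrix process whose rows are independent well conditioned processes. Let $T=[X(t-k)]$, where $t$ and $k$ range over integer intervals of lengths $a\le N$ and $b\le N$. If $ra-sb\ge N^{2/3}$, then*

$$\mathbb P\{\sigma_{\min}(T)<e^{-N^{0.7}}\}\le2N^{-N}.$$

We call $ra-sb$ the *row excess*. Reversing the order of block rows or columns shows that the lemma also covers $[X(k-t)]$ and $[X(t+k)]$.

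## 3. A lower bound for the identification of $H(z)$

The record is a quadratic function of two sets of unknowns, the coefficients of the channel and the unobserved inputs. Fewer equations than unknowns generally preclude exact recovery, a principle familiar from analog compression [12]. We need a quantitative version that is uniform in the equations. Its proof adapts the integration by parts behind the van Trees inequality [11] to the fibers of the data map.

**Lemma 4.** *Let $\xi\in\mathbb R^K$ be Gaussian with covariance at least $I$. Let $F:\mathbb R^K\to\mathbb R^M$, with $M<K$, be a polynomial map of degree at most two. For every Borel map $\psi$ and every $\delta>0$,*

$$\mathbb P\{|\psi(F(\xi))-\xi|\le\delta\}\le7K^3\delta .$$

**Proof.** Let $r<K$ be the maximal rank of the Jacobian $F'$, and let $J$ consist of $r$ of its rows that are independent at some point. Almost everywhere,

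$$\Pi=I-J^\top(JJ^\top)^{-1}J$$

is the orthogonal projection onto $\ker F'$ (take $\Pi=I$ if $r=0$). Thus $\Pi_{ii}\ge0$ and $\operatorname{tr}\Pi\ge1$.

On almost every line parallel to the $j$-th axis, $\Pi_{ij}$ is a rational function of degree at most $2r$, bounded by one. It therefore extends smoothly to the whole line. Unless it is constant, it takes each value at most $2r$ times, so its total variation is at most $4r$.

Let $f$ be the density of $\xi$. The inverse covariance is at most $I$. Hence $\int|\partial_jf|\,dx\le1$, and the conditional density of $\xi_j$ given the other coordinates is at most $(2\pi)^{-1/2}$. It follows that

$$\int|\partial_j(\Pi_{ij}f)|\,dx\le\frac{4r}{\sqrt{2\pi}}+1\le2K. \tag{5}$$

Suppose first that $\psi$ is smooth with compact support. Put

$$\chi(t)=\arctan(t/\delta),\qquad e_i(x)=x_i-\psi_i(F(x)).$$

Since $F'\Pi=0$, we have $\sum_j\Pi_{ij}\,\partial_j[\chi(e_i)]=\Pi_{ii}\,\chi'(e_i)$. Integrating by parts and using (5),

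$$\mathbb E\sum_i\Pi_{ii}\chi'(e_i)=-\sum_{i,j}\int\chi(e_i)\,\partial_j(\Pi_{ij}f)\,dx\le\pi K^3 .$$

The function $\chi'$ is bounded and continuous. The inequality therefore extends to Borel $\psi$, by approximation in probability under the law of $F(\xi)$. The sum on the left is nonnegative, and it is at least $1/(2\delta)$ when $|e|\le\delta$. □

The lemma says that some unknown is poorly determined. The next result ensures that the channel is poorly determined, provided the hidden inputs have a visible effect on the record.

Let $u$ be well conditioned, and consider a family

$$G_\theta=G^0+\sum_{i=1}^{\nu}\theta_iE_i,\qquad\|E_i\|_\infty\le2,$$

of bounded $p\times m$ transfer functions. Collect $d$ scalar samples of $u$ in a vector $v$, and denote all other samples by $u'$. The vector $Y\in\mathbb R^{pN}$ of the outputs $G_\theta u(t)$, $1\le t\le N$, has the form

$$Y=Y_0(\theta,u')+\Gamma(\theta)v,$$

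where $Y_0$ and $\Gamma$ are affine in $\theta$. The matrix $\Gamma(\theta)$ is a submatrix of the convolution operator of $G_\theta$.

**Proposition 5.** *Let $\theta$ be Gaussian, independent of $u$, with covariance at least $\epsilon^2I$, where $\epsilon>0$. Suppose that $\nu+d>pN$ and $\nu+d=O(N)$. Then every estimator $\hat\theta(Y,u')$ satisfies*

$$\mathbb P\{|\hat\theta-\theta|\le N^{-7}\epsilon,\ \ \sigma_{\min}(\Gamma(\theta))\ge\epsilon\}=O(N^{-2}),$$

*uniformly in $G^0$, $\epsilon$, the law of $\theta$ and the estimator.*

**Proof.** The columns of $U=\partial Y/\partial\theta$ are segments of the processes $E_iu$, so $\mathbb E|U|^2=O(N^2)$. Hence $|U|\le N^2$ except with probability $O(N^{-2})$. On the event in the statement,

$$|\Gamma(\hat\theta)-\Gamma(\theta)|\le2\sqrt\nu\,N^{-7}\epsilon\le\epsilon/2 .$$

Using the pseudoinverse, define $\hat v=\Gamma(\hat\theta)^\dagger\big(Y-Y_0(\hat\theta,u')\big)$. Since

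$$Y-Y_0(\hat\theta,u')=\Gamma(\hat\theta)v+U(\theta-\hat\theta),$$

the two events together imply $|\hat v-v|\le2N^{-5}$. They thus imply that $\xi=(\theta/\epsilon,\,v/\sqrt c)$ is estimated from $(Y,u')$ within $O(N^{-5})$.

Given $u'$, the vector $\xi$ is Gaussian with covariance at least $I$, by (2), and $Y$ is a quadratic function of $\xi$ of smaller dimension. By Lemma 4, such an estimate has probability $O(N^3\cdot N^{-5})$. □

From now on,

$$\beta=\frac{n}{m(n+1)} .$$

**Theorem 6.** *In the model of Definition 2, every sequence of estimators satisfies, almost surely for all large $N$,*

$$\|\hat H_N-H\|_2\ge\rho^{\beta N}e^{-2N^{0.7}} .$$

*The estimators may depend on $\rho$, on $D$ and on the spectra of $u$ and $\Xi$.*

**Proof.** Put

$$a=\Big\lceil\frac{m\beta N}{n}+2N^{2/3}\Big\rceil,\qquad b=\Big\lceil\frac{p\beta N}{n}\Big\rceil,\qquad L=a+b+\ell,\qquad\epsilon=\rho^Le^{-N^{0.7}} .$$

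Let $\theta$ list the entries of $G_0,\dots,G_{L-1}$, and let $v$ list $u(-\ell-j)$ for $0\le j<b$. Then $y_1(1),\dots,y_1(N)$ depend only on $u'$. The number of unknowns is

$$\nu+d=pmL+mb>pm\beta N\Big(1+\frac1n\Big)=pN .$$

The first $a$ block rows of $\Gamma(\theta)$ form the matrix

$$[G_{t+\ell+j}]=\operatorname{diag}(\rho^tI)\,[\Xi_{t+\ell+j}]\,\operatorname{diag}(\rho^{\ell+j}I),\qquad1\le t\le a,\quad0\le j<b .$$

Its row excess is $pa-mb\ge N^{2/3}$. By Lemma 3, $\sigma_{\min}(\Gamma(\theta))\ge\epsilon$ except with probability $2N^{-N}$.

Given the coefficients $G_k$ with $k\ge L$, the covariance of $\theta$ is at least $c\rho^{2L}I\ge\epsilon^2I$. Apply Proposition 5 conditionally on these coefficients, reading $\hat\theta$ from the Fourier coefficients of $\hat H_ND$. Except with probability $O(N^{-2})$,

$$\|D\|_\infty\|\hat H_N-H\|_2\ge|\hat\theta-\theta|>N^{-7}\epsilon .$$

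Since $L=\beta N+O(N^{2/3})$, the Borel–Cantelli lemma completes the proof. □

## 4. Estimation of $H(z)$ by least squares

Choose the degree

$$q=\Big\lfloor\frac{N-N^{3/4}}{n+1}\Big\rfloor .$$

As in [1], let $(A,B)$ be any minimizer of

$$\sum_{t=q+1}^N|A(w)y_2(t)-B(w)y_1(t)|^2 \tag{6}$$

over matrix polynomials of degree at most $q$ with $A(0)=I$.

The quotient $A^{-1}B$ may have spurious poles near the circle. We therefore let $\hat H_N$ minimize

$$\|A\hat H_N-B\|_2 \tag{7}$$

over trigonometric polynomials of degree at most $K=\lceil N\log N\rceil$. Both are ordinary least squares problems. Neither uses $\rho$, $D$ or any spectrum.

**Theorem 7.** *In the model of Definition 2, almost surely for all large $N$,*

$$\|\hat H_N-H\|_\infty\le\rho^{\beta N}e^{N^{0.9}} .$$

*The same bound holds for $|A^{-1}B-H|$ outside a set of frequencies of measure $O(N^{-0.1})$. Both assertions remain true if each sample used in (6) is perturbed arbitrarily by at most $\rho^{\beta N}$.*

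Together with Theorem 6, this gives $\|\hat H_N-H\|_2^{1/N}\to\rho^\beta$ almost surely for exact data. The last assertion shows that the data need only about as many correct digits as are obtained for $H$.

**Proof.** We treat perturbed data throughout. Write $x\lesssim x'$ if $x\le e^{O(N^{0.7})}x'$. Put $L=nq/m$ and

$$L_1=\lfloor L-2N^{2/3}\rfloor,\qquad L_2=\lfloor L+2N^{2/3}\rfloor,\qquad L_3=\Big\lfloor L+\frac{N^{3/4}}{2m}\Big\rfloor .$$

We have $L=\beta N-\beta N^{3/4}+O(1)$ and $\beta\ge2/(3m)$. Hence $L_3\le\beta N$, and the perturbations are at most $\rho^{L_3}$.

Let $q'=q-m\ell$ and consider

$$
\begin{aligned}
T_1&=[\Xi_{k-j}], &&\text{rows }1\le j\le q', &&\text{columns }q'<k\le L_1,\\
T_2&=[\Xi_{k-j}^\top], &&\text{rows }q+\ell<k\le L_2, &&\text{columns }0\le j\le q,\\
T_3&=[u(t-k)^\top], &&\text{rows }q<t\le N, &&\text{columns }0\le k<L_3 .
\end{aligned}
$$

Their row excesses are $nq'-mL_1$, $\;mL_2-nq-m\ell-p$ and $N-q-mL_3$. Each is at least $N^{2/3}$. By Lemma 3 and the Borel–Cantelli lemma, almost surely for all large $N$ the three matrices have left inverses of norm $\lesssim1$. We work on this event and assume (4).

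*Step 1: the minimum of (6) is small.* We construct a Padé-type approximant. Using the left inverse of $T_1$, solve

$$[\tilde A_1\ \cdots\ \tilde A_{q'}]\,T_1=-[\Xi_{q'+1}\ \cdots\ \Xi_{L_1}]$$

with $|\tilde A_j|\lesssim1$. Put $A'=I+\sum_j\rho^j\tilde A_jw^j$, and let $B'$ be the part of $A'G$ of degree at most $q'$. The $k$-th coefficient of $A'G-B'$ vanishes for $k\le L_1$ and is $\lesssim k\rho^k$ for $k>L_1$.

The pair $A^\circ=(\det D)A'$, $B^\circ=B'\operatorname{adj}D$ is admissible in (6), has coefficients $\lesssim1$, and satisfies

$$A^\circ y_2-B^\circ y_1=(\det D)(A'G-B')u .$$

Its residual vector, including the perturbations, has norm $\lesssim\rho^{L_1}\lesssim\rho^L$. The same is then true of the minimizer.

*Step 2: every minimizer is close to an exact relation.* Put

$$R=AG-BD=\sum_{k\ge0}R_kw^k,\qquad\alpha=\max_j\rho^{-j}|A_j|,\qquad\gamma=\max_{k<L_3}|R_k| .$$

For $k>q+\ell$ the polynomial $BD$ does not contribute, and

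$$\rho^{-k}R_k=\sum_{j=0}^q(\rho^{-j}A_j)\,\Xi_{k-j}. \tag{8}$$

Applying the left inverse of $T_2$ to the transpose of (8) gives

$$\alpha\lesssim\rho^{-L_2}\gamma\lesssim\rho^{-L}\gamma. \tag{9}$$

Equation (8) also gives $|R_k|\lesssim\alpha k\rho^k$ for $k\ge L_3$. From $B=(AG-R)D^{-1}$ we then obtain $\|B\|_\infty\lesssim\alpha+\gamma$.

Consequently the residual in (6) at time $t$ differs from $\sum_{k<L_3}R_ku(t-k)$ by a term $\lesssim\rho^{L_3}(\alpha+\gamma)$. This accounts for both the tail of $R$ and the perturbations. Step 1, the left inverse of $T_3$ and (9) now yield

$$\gamma\lesssim\rho^L+\rho^{L_3}(\alpha+\gamma)\lesssim\rho^L+\rho^{L_3-L}\gamma .$$

Since $L_3-L$ is of order $N^{3/4}$, the last term can be absorbed into the left side. Hence $\gamma\lesssim\rho^L$ and $\alpha\lesssim1$, so that

$$\|A\|_\infty\lesssim1,\qquad\|AH-B\|_\infty=\|RD^{-1}\|_\infty\lesssim\rho^L. \tag{10}$$

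*Step 3: division by $A$.* Let $M=\|A\|_\infty\ge1$. On the circle,

$$\max(1,|A^{-1}|)\le M^p/|\det A| .$$

Since $\det A(0)=1$, Jensen's formula gives $\int\log|\det A|\ge0$. Therefore

$$\int\log^+|A^{-1}|\le p\log M=O(N^{0.7}). \tag{11}$$

Thus $|A^{-1}|\le e^{N^{0.8}}$ outside a set of measure $O(N^{-0.1})$. With (10), this proves the assertion about $A^{-1}B$.

*Step 4: the second fit.* The function $H$ is analytic in an annulus containing the circle. Its Fourier partial sum $H^K$ of degree $K$ therefore satisfies $\|H-H^K\|_\infty\le\rho^L$ for large $N$.

Put $\Delta=\hat H_N-H^K$. By minimality in (7), and by (10),

$$\|A\Delta\|_2\le2\|AH^K-B\|_2\lesssim\rho^L .$$

As $A\Delta$ is a trigonometric polynomial of degree $O(K)$, we also have $\eta:=\|A\Delta\|_\infty\lesssim\rho^L$.

If $\eta=0$, then $\Delta=0$. Otherwise $|\Delta|/\eta\le|A^{-1}|$ on the circle. Using (11), apply Lemma 10 of Appendix A to each entry of $w^K\Delta/\eta$. This gives

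$$\log\big(\|\Delta\|_\infty/\eta\big)\le O\big(\sqrt{KN^{0.7}}\big)=o(N^{0.9}).$$

Since $L=\beta N+O(N^{3/4})$, the theorem follows. □

**Remark.** That rational approximants can double the geometric rate of polynomial ones is classical [16], and Padé approximants of random power series are studied in [14]. In those settings the function is given. Here the approximant must be found from a record with an unknown initial state.

## 5. Estimators that are linear in the output

Call an estimator *linear* if, for each value of $y_1(1),\dots,y_1(N)$, it is an affine function of $y_2(1),\dots,y_2(N)$. Least squares with a finite impulse response (FIR) is linear. So is kernel-based regularization with fixed hyperparameters, whether the missing inputs are set to zero, predicted from $y_1$, or avoided by discarding equations. The fit (6) is not linear, since $y_2$ enters the regressors.

**Theorem 8.** *In the model of Definition 2, every sequence of linear estimators satisfies, almost surely for all large $N$,*

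$$\|\hat H_N-H\|_2\ge N^{-8}\rho^{N/(m+1)} .$$

Since $n>m$, we have $\beta>1/(m+1)$. Linear estimators are therefore exponentially suboptimal, even though the prior is Gaussian.

**Proof.** Let $L=\lceil N/(m+1)\rceil$, and let $\mathcal F$ be generated by $u(t)$, $t>-\ell$. Since $m(L+1)>N-L$, there is an $\mathcal F$-measurable unit vector $(g_0,\dots,g_L)$, with $g_k\in\mathbb R^m$, such that

$$x(t):=\sum_{k=0}^Lg_k^\top u(t-k)=0\qquad\text{for }L<t\le N .$$

Set $g_k=0$ for $k>L$. Let $h_k^\top$ and $\hat h_k^\top$ be the first rows of the $k$-th coefficients of $G$ and $\hat H_ND$. The variable $\zeta=\sum_kg_k^\top(\hat h_k-h_k)$ satisfies $|\zeta|\le\|D\|_\infty\|\hat H_N-H\|_2$. By linearity,

$$\zeta=\zeta_0+\sum_{k\ge0}h_k^\top\Delta_k,\qquad\Delta_k=\sum_{t=1}^Na_t\,u(t-k)-g_k .$$

Here the scalars $a_t$ are $\mathcal F$-measurable, and $\zeta_0$ depends only on $u$ and the other rows of $G$.

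Put $S^2=\sum_{k\le L+\ell}|\Delta_k|^2$. We claim that $S\ge N^{-5}$ except with probability $O(N^{-2})$.

Suppose first that $|a_t|\le N^{-3}$ for all $t\le L$. Except with probability $O(N^{-2})$ we have $\sum_{|s|\le N}|u(s)|^2\le N^3$, and then $|x(t)|\le N^{3/2}$ for $1\le t\le L$. Hence

$$S\ge\Big|\sum_kg_k^\top\Delta_k\Big|=\Big|\sum_{t=1}^La_tx(t)-1\Big|\ge\frac12 .$$

Suppose instead that $|a_t|>N^{-3}$ for some $t\le L$. Then $\Delta_{L+\ell}$ contains, with coefficient $a_t$, the sample $u(t-L-\ell)$, whose index is at most $-\ell$. By (2), the first entry of $\Delta_{L+\ell}$ is Gaussian given $\mathcal F$, with variance at least $cN^{-6}$. Its modulus is at least $N^{-5}$ except with conditional probability $O(N^{-2})$. This proves the claim.

Given $u$ and the other rows of $G$, the variable $\zeta$ is Gaussian with variance at least $c\rho^{2(L+\ell)}S^2$, again by (2). Thus $|\zeta|\ge N^{-7}\rho^L$ except with probability $O(N^{-2})$. The Borel–Cantelli lemma completes the proof. □

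**Remark.** Theorems 6–8 do not depend on $H$ being irrational. Their proofs use the law of $\Xi_k$ only for $k\le N$, and only the bound (4) beyond that. They hold unchanged if, for each $N$, the series $G$ is truncated at any degree $N'\ge N$. When $u$ has a rational spectrum, the resulting processes belong to the class studied in [1].

## 6. Identification in the worst case

We now drop the prior. Fix $\tau_+>0$ and $\tau_-\ge0$, and put

$$\mu_k=e^{-k/\tau_+}\quad(k\ge0),\qquad\mu_k=e^{-|k|/\tau_-}\quad(k<0),$$

with $\mu_k=0$ for $k<0$ if $\tau_-=0$. Let $\mathcal H$ be the set of functions $H=\sum_{k\in\mathbb Z}H_kz^{-k}$ such that every entry of $H_k$ lies in $[-\mu_k,\mu_k]$.

The case $\tau_-=0$ describes stable channels. Unstable poles produce the terms with $k<0$. In contrast with Definition 2, their number is now unrestricted.

**Theorem 9.** *Let $y_1$ be well conditioned, let $y_2=Hy_1$, and put*

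$$\lambda=\frac{N}{(m+1)(\tau_++\tau_-)} .$$

*Then, for large $N$,*

$$N^{-11}e^{-\lambda}\le\inf_{\hat H_N}\ \sup_{H\in\mathcal H}\ \mathbb E\|\hat H_N-H\|_2\le e^{-\lambda+2N^{0.7}} .$$

*The lower bound remains true when the supremum is restricted to proper rational $H$.*

**Proof.** *Lower bound.* Setting all rows of $H$ but the first to zero reduces the problem to $p=1$. Put $L_\pm=\lceil\tau_\pm\lambda\rceil$, so that $L_++L_-\le N$, and let

$$\epsilon_0=\tfrac14\min_{-L_-\le k\le L_+}\mu_k,\qquad\epsilon=N^{-3}\epsilon_0 .$$

Then $\epsilon_0$ is at least a constant times $e^{-\lambda}$. Define

$$H^\circ=\epsilon_0\,(z^{-L_+}+z^{L_-})\,[1\ 0\ \cdots\ 0],\qquad H_\theta=\frac{H^\circ+\sum_{k=-L_-}^{L_+}\theta_k^\top z^{-k}}{1+\eta z^{L_-}},$$

where the $\theta_k\in\mathbb R^m$ are independent $\mathcal N(0,\epsilon^2I)$ vectors. For $\eta>0$, each $H_\theta$ is proper and rational.

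Multiplication by $z^{L_-}$ is bounded in the weighted supremum norm whose unit ball is $\mathcal H$. By the Neumann series, we can choose $0<\eta<1/N$ so that division by $1+\eta z^{L_-}$ has norm at most two.

Let $\mathcal E$ be the event that all entries of $\theta$ have modulus at most $N\epsilon$. Its probability tends to one. On $\mathcal E$ the numerator of $H_\theta$ has coefficient entries at most $2\epsilon_0$, so $H_\theta\in\mathcal H$. Also $\|H_\theta-H^\circ\|_\infty=O(\epsilon_0/N)$.

Take $u=y_1$, and let $v$ list the first component of $y_1(s)$ for $-L_+<s\le0$ and for $N<s\le N+L_-$. Within the record, $H^\circ$ sends these samples to distinct times with gain $\epsilon_0$: the first group to $1,\dots,L_+$, and the second to $N-L_-+1,\dots,N$. Hence $\sigma_{\min}(\Gamma(\theta))\ge\epsilon_0/2\ge\epsilon$ on $\mathcal E$. Moreover,

$$\nu+d=(m+1)(L_++L_-)+m>N .$$

Read $\hat\theta$ from the coefficients of $(1+\eta z^{L_-})\hat H_N-H^\circ$. By Proposition 5, with probability tending to one, $\mathcal E$ holds and

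$$2\|\hat H_N-H_\theta\|_2\ge|\hat\theta-\theta|>N^{-10}\epsilon_0 .$$

Averaging over $\theta$ on $\mathcal E$ gives the lower bound.

*Upper bound.* Now put $\lambda'=(1-2N^{-1/3})\lambda$ and $L_\pm=\lfloor\tau_\pm\lambda'\rfloor$. Regress $y_2(t)$ on $y_1(t-k)$, $-L_-\le k\le L_+$, over the times $L_+<t\le N-L_-$. All regressors are observed, and the row excess is

$$N-(m+1)(L_++L_-)-m\ge N^{2/3} .$$

The omitted coefficients have total size $O(e^{-\lambda'})$. Their contribution to the vector of equations has expected norm $O(\sqrt Ne^{-\lambda'})$. By Lemma 3, least squares amplifies this by at most $e^{N^{0.7}}$, except with probability $2N^{-N}$.

Clip each estimated entry to $[-\mu_k,\mu_k]$. This does not increase the error, and it keeps the error bounded on the exceptional event. Uniformly over $\mathcal H$, the risk is therefore $O(\sqrt Ne^{-\lambda'+N^{0.7}}+N^{-N})$. □

**Remark.** In Definition 2 with $D=I$, use the same regression without clipping, with $\tau_-=0$ and $e^{-1/\tau_+}=\rho$. By (4), the omitted terms are almost surely at most $e^{-\lambda'}$ times a power of $N$. This linear estimator thus has error $\rho^{N/(m+1)+o(N)}$ almost surely, so the exponent in Theorem 8 is attained when $D=I$.

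## 7. Examples

### 7.1 Example 1 [Two components, unstable channel]

As in the second example of [1], let $y_1=\frac{z+2}{z-0.2}\,e$ with $e$ Gaussian white noise. This is (3) with $D=1+2w$ and $u=(1-0.2w)^{-1}e$. Let $G$ have independent $\mathcal N(0,\rho^{2k})$ coefficients, so that $H$ has a pole at $z=-2$.

To reach an error $\rho^L$, asymptotically $3L/2$ samples are necessary, and they suffice for (6)–(7). A linear estimator needs at least $2L$. A guarantee over all stable channels with coefficients bounded by $\rho^k$ takes $2L$ samples. A guarantee over all channels with Laurent coefficients bounded by $\rho^{|k|}$ takes $4L$.

### 7.2 Example 2 [Rank one, many components]

Let $m=1$ in Definition 2. An estimator that fits each row of $H$ from $y_1$ and the corresponding output alone has exponent at most $2/3$, by Theorem 6 with $p=1$. The joint fit has exponent $(p+1)/(p+2)$, which tends to one as $p$ grows.

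The rows of $G$ are independent, so the gain does not come from the prior. It arises because all outputs carry information about the same unobserved inputs.

## 8. Conclusions

Without a bound on the degrees, the deterministic step in the identification of a low rank process has limited accuracy, although it involves no noise. For the Gaussian models of Definition 2 the optimal exponent is $n/(m(n+1))$. The rational fit of [1], completed by a second least squares fit, attains it, while no linear estimator does. A fixed unstable denominator does not change this exponent, whereas an unrestricted unstable part lowers the minimax exponent.

The results are asymptotic, and the subexponential factors have not been optimized. Non-Gaussian processes and spectra with zeros on the unit circle are not covered.

## Appendix A. On polynomials with a small logarithmic integral

The following is a standard estimate of Bernstein–Remez type.

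**Lemma 10.** *Let $f$ be a scalar polynomial of degree at most $K$ with $\int\log^+|f|\le\lambda$, where $0<\lambda\le K/4$. Then $\log\|f\|_\infty\le4\sqrt{K\lambda}$.*

**Proof.** Put $\delta=\sqrt{\lambda/K}\le1/2$. On $|w|=1-\delta$ the Poisson kernel is at most $2/\delta$, so subharmonicity gives $\log|f|\le2\lambda/\delta$ there. The maximum principle for $f(w)/w^K$ outside this circle gives

$$\log\|f\|_\infty\le\frac{2\lambda}{\delta}-K\log(1-\delta)\le\frac{2\lambda}{\delta}+2K\delta=4\sqrt{K\lambda}.\qquad\square$$

## Appendix B. Proof of Lemma 3

Identify $v=(v_0,\dots,v_{b-1})\in\mathbb R^{sb}$ with the vector polynomial $V(w)=\sum_kv_kw^k$, and put

$$\Lambda(v)=\tfrac12\int\log(1+|V|^2).$$

*A fixed vector.* The vector $Tv$ consists of $r$ independent segments, each of length $a$, of scalar stationary Gaussian processes with spectral density at least $c|V|^2$. Let $\Sigma_i$ be their covariance matrices.

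The matrix $I+\Sigma_i/c$ is Toeplitz with symbol at least $1+|V|^2$. Its determinant is a product of $a$ finite-past prediction error variances. By the Szegő–Kolmogorov formula, each is at least $e^{2\Lambda(v)}$. Therefore

$$\mathbb E\,e^{-|Tv|^2/2c}=\prod_{i=1}^r\det(I+\Sigma_i/c)^{-1/2}\le e^{-ra\Lambda(v)}. \tag{12}$$

*A volume estimate.* We show that

$$\int_{\mathbb R^{sb}}e^{-(sb+1)\Lambda(v)}\,dv\le(6sb)^{sb}. \tag{13}$$

Related integrals of the Mahler measure are evaluated exactly in [15].

First let $s=1$. Let $g(\omega)$ be the sum of the real and imaginary parts of $e^{-i(b-1)\omega/2}V(e^{i\omega})$, so that $g^2\le2|V|^2$. Take the points $\omega_j=\varphi+2\pi j/b$, $0\le j<b$, where $0\le\varphi<2\pi/b$. The linear map $v\mapsto(g(\omega_j))_j$ has Gram matrix with entries

$$\sum_j\big[\cos((k-l)\omega_j)+\sin((k+l-b+1)\omega_j)\big]=b\,\delta_{kl},$$

so its determinant has modulus at least one.

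The quantity $b\Lambda(v)$ is at least the average over $\varphi$ of $\frac12\sum_j\log(1+g(\omega_j)^2/2)$. For $1<\gamma\le2$, convexity of the exponential and a change of variables give

$$\int_{\mathbb R^b}e^{-\gamma b\Lambda(v)}\,dv\le\Big(\int_{\mathbb R}(1+x^2/2)^{-\gamma/2}\,dx\Big)^b\le\Big(\frac6{\gamma-1}\Big)^b .$$

For general $s$, $\Lambda(v)$ is at least the average of its values on the $s$ scalar components of $V$. Taking $\gamma=1+1/(sb)$ proves (13).

*Conclusion.* Put $\kappa=ra-sb-1\ge N^{2/3}/2$ and

$$Z=\int_{\mathbb R^{sb}}e^{\kappa\Lambda(v)-|Tv|^2/2c}\,dv .$$

By (12) and (13), $\mathbb EZ\le(6sN)^{sN}$. Markov's inequality and Gaussian tail bounds show that, except with probability $2N^{-N}$,

$$Z\le N^N(6sN)^{sN}\qquad\text{and}\qquad|T|\le N^2 .$$

On this event, suppose that $|Tv|\le1$. Every $v'$ in the cube of side $N^{-3}$ centered at $v$ satisfies $|Tv'|\le2$ and $\Lambda(v')\ge\Lambda(v)-1$. Hence

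$$Z\ge N^{-3sN}e^{\kappa(\Lambda(v)-1)-2/c},$$

which forces $\Lambda(v)=O(N^{1/3}\log N)$.

Each component $f$ of $V$ satisfies $\int\log^+|f|\le\Lambda(v)$. Lemma 10 therefore gives

$$|v|\le\|V\|_\infty\le e^{O(N^{2/3}\sqrt{\log N})}\le e^{N^{0.7}} .$$

Thus $|Tv|\le1$ implies $|v|\le e^{N^{0.7}}$, that is, $\sigma_{\min}(T)\ge e^{-N^{0.7}}$. □
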